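# A Lower Bound on the Excess Bayes Risk of Full Bayes Testing with Global-Local Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datta and Ghosh (2013) showed that thresholding the horseshoe shrinkage weight at 1/2 attains the risk of the two-groups Bayes oracle up to a constant, and later work reduced the constant to one. We determine how much more can be gained by changing the prior. The noise variance is known, the local scales have an arbitrary fixed distribution, and the global scale has a fixed proper hyperprior whose support contains (0,1). Let $p$ be the proportion of signals and $C$ the detectability constant of Bogdan et al. (2011). Given any two values of $C$, every such Full Bayes rule has relative excess risk at least $c/\log(1/p)$ at one of them, along some sequence $p\to0$ and for all sufficiently large numbers of tests. The constant $c>0$ does not depend on the prior. Thus a prior can beat the rate $1/\log(1/p)$ for at most one value of $C$, and we show that this value cannot exceed $C^*\approx3.28$. Both conclusions are sharp. When the expected number of signals is at least $\log^5(1/p)$, the horseshoe attains the rate for every $C$, and for each $C\le C^*$ some prior beats it.

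**Keywords:** Multiple Testing, Bayes Oracle, Global-Local Prior, Excess Risk, Inclusion Probability.

## 1 Introduction

Many large-scale studies produce one nearly normal statistic for each of a great many hypotheses, few of which are false. The usual benchmark for such data is the two-groups model. We observe independent $Y_i\sim\mathcal N(\theta_i,1)$, $i=1,\dots,m$, where independently

$$\theta_i\sim(1-p)\delta_0+p\,\mathcal N(0,\psi^2), \tag{1}$$

and we test $H_{0i}:\theta_i=0$ for each $i$. The risk $R$ of a rule is its expected number of errors. The smallest risk, $R_{opt}$, belongs to the Bayes oracle, which knows $p$ and $\psi$. Bogdan, Chakrabarti, Frommlet, and Ghosh (2011) compare rules with the oracle when $p\to0$ and $2\log(1/p)/\psi^2\to C\in(0,\infty)$.

Carvalho, Polson, and Scott (2010) replaced (1) by the one-group horseshoe prior and proposed rejecting $H_{0i}$ when the shrinkage weight of $Y_i$ exceeds 1/2. Datta and Ghosh (2013) proved that $R=O(R_{opt})$ for this rule when the global scale $\tau$ is of order $p$, and recommended learning $\tau$ by Full Bayes. Following a suggestion of Berger, they explained the result by the closeness of the shrinkage weight to the two-groups inclusion probability. They attributed the remaining loss to the one-group formulation, and raised the problem of characterizing the priors that perform well.

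The first-order theory has since been much developed. Ghosh, Tang, Ghosh, and Chakrabarti (2016) and Bhadra et al. (2017) treated other priors with polynomial tails. Ghosh and Chakrabarti (2017) obtained $R/R_{opt}\to1$, and Paul and Chakrabarti (2025) did so for Full Bayes rules with suitably truncated hyperpriors. Paul, Ghosh, and Chakrabarti (2025) proved sharp minimaxity for horseshoe-type tails, and its failure for lighter polynomial tails when $\tau$ is of the order of the sparsity. The marginal likelihood of the horseshoe was analysed by van der Pas, Szabó, and van der Vaart (2017) and, with sharp constants, by Banerjee, Castillo, and Villers (2026).

Two papers on higher-order behaviour are closest to ours. Neuvial and Roquain (2012) showed that the Benjamini-Hochberg rule at a suitable level has relative excess risk $O(1/\log m)$ under polynomial sparsity. Han (2026) ranked priors with regularly varying tails by higher-order squared error risk, with $\tau$ chosen by an oracle. We know of no lower bound on the testing risk that covers all local priors.

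Our aim is to prove such a bound, for known noise variance and priors that do not change with $m$. We assume nothing about the density, moments or tail of the local prior. Given two values of $C$, we show that the Full Bayes rule satisfies

$$R/R_{opt}\ \ge\ 1+\frac{c}{\log(1/p)}$$

at one of them, along a sequence $p\to0$ that may depend on the prior and for all large enough $m$ (Theorem 3.1). The constant $c$ depends only on the two values. Along the same sequence the shrinkage weight stays away from the inclusion probability. A single value of $C$ suffices if $\alpha(C)>4$, where

$$\alpha(C)=\frac{\sqrt C\,\phi(\sqrt C)}{1-\Phi(\sqrt C)} .$$

This function increases strictly from $0$ to $\infty$ and equals 4 at $C^*\approx3.28$. Theorem 3.2 shows that neither the rate nor $C^*$ can be improved. Under polynomial sparsity, a simple two-groups plug-in rule beats the rate for every $C$ (Proposition 3.2), so the loss is not forced by ignorance of $p$ and $\psi$.

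The reason is that one parameter has to meet two requirements. Matching the oracle fixes the fitted density at the rejection boundary, while the likelihood chooses $\tau$ to fit all observations beyond the boundary. For the two to agree over a range of $p$, the tail of the prior must satisfy a differential equation that depends on $C$. No prior satisfies two of these equations.

## 2 Global-local priors

The working model is

$$\theta_i\mid\lambda_i,\tau\sim\mathcal N(0,\lambda_i^2\tau^2),\qquad \lambda_i\overset{iid}\sim G,\qquad \tau\sim\Pi .$$

Throughout, $G$ is any probability on $[0,\infty)$ other than $\delta_0$, and $\Pi$ is any probability on $(0,\infty)$ that charges every open subinterval of $(0,1)$. Neither depends on $m$.

We call $(G,\Pi)$ *standard* if $\int\lambda^\epsilon dG<\infty$ for some $\epsilon>0$ and $\Pi$ has a density bounded below on $(0,1)$ by a positive multiple of a power of $\tau$. With a half-Cauchy hyperprior, this includes the horseshoe, horseshoe+, double Pareto and double exponential priors.

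Write $S=Y^2/2$, $V=\tau^2\lambda^2$ and $\kappa=1/(1+V)$. Given $\tau$, the working law $P_\tau$ of an observation has density $\phi(y)M_\tau(y^2/2)$, where

$$M_\tau(s)=E_G\big[\kappa^{1/2}e^{(1-\kappa)s}\big],\qquad 1-E_G\min(V,1)\le M_\tau(0)\le M_\tau(s)\le e^s. \tag{2}$$

The shrinkage weight $E(1-\kappa\mid S=s,\tau)$ equals $w_\tau(s)=(\log M_\tau)'(s)$. Its derivative is the posterior variance of $\kappa$, so $0\le w_\tau\le1$ and $0\le w_\tau'\le1/4$. The Full Bayes rule is

$$\text{Reject }H_{0i}\text{ if }\hat w(S_i)>\tfrac12,\qquad \hat w(s)=\int w_\tau(s)\,\Pi(d\tau\mid Y_1,\dots,Y_m).$$

We denote its risk under (1) by $R_{FB}$.

## 3 Theoretical Results

Section 3.1 expresses excess risk in terms of the rejection boundary. Section 3.2 gives bounds and limits that hold for arbitrary $G$, and Section 3.3 locates the posterior of $\tau$. The lower bound is proved in Section 3.4 and its sharpness in Section 3.5. Below, $Z$ is standard normal and $c$ is a positive constant that may change from line to line.

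### 3.1 Bayes Oracle

Put $\ell=\log\{(1-p)/p\}$ and $v=1+\psi^2$. The framework of Bogdan et al. (2011), with equal losses, is the following.

**Assumption 3.1.** *Along a sequence indexed by $n$, we have $p\to0$ and $2\ell/v\to C\in(0,\infty)$.*

The inclusion probability under (1) is

$$\omega(s)=\big\{1+e^{-(1-1/v)(s-s^\circ)}\big\}^{-1},\qquad s^\circ=\frac{v}{v-1}\Big(\ell+\tfrac12\log v\Big),$$

and the oracle rejects when $S_i>s^\circ$. Its risk satisfies $R_{opt}\le mp$ and $R_{opt}\sim mp\{2\Phi(\sqrt C)-1\}$ (Bogdan et al., 2011).

Let $f_C$ be the density of $Z^2/C$, so that $f_C(1)=\sqrt C\phi(\sqrt C)$ and $\alpha(C)=2f_C(1)/P(Z^2>C)$. With $s_\ell=\ell+\frac12\log\ell$ and $h_C=\sqrt\pi f_C(1)$,

$$s^\circ=s_\ell-\log h_C+o(1). \tag{3}$$

For any rule, conditioning on the data gives

$$R-R_{opt}=E\sum_i|2\omega(S_i)-1|\,1\{\text{decision } i\text{ differs from the oracle's}\}. \tag{4}$$

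Let $\Gamma(t)$ be the sum of $|2\omega(S_i)-1|$ over the $S_i$ between $s^\circ$ and $s^\circ+t$. Within a bounded distance of $s^\circ$, the non-null density of $S$ is $(1+o(1))f_C(1)/\ell$. The marginal density times $|2\omega-1|$ equals the non-null density times $p|1-e^{-(1-1/v)(s-s^\circ)}|$. Hence

$$E\Gamma(t)=\frac{mp\,f_C(1)}{\ell}\,\{e^{-t}-1+t+o(1)\}. \tag{5}$$

Since $\operatorname{Var}\Gamma(t)\le E\Gamma(t)$, we have $\Gamma(t)/E\Gamma(t)\to1$ in $L^2$ when $t\ne0$ and $mp/\ell\to\infty$.

Say that a rule has *offset* $t$ if, for every $\epsilon>0$, with probability $1-O(p^2)$ it rejects whenever $S_i>s^\circ+t+\epsilon$ and accepts whenever $S_i<s^\circ+t-\epsilon$. The exceptional event contributes $O(mp^2)$ to (4). So such a rule satisfies

$$\ell\Big(\frac R{R_{opt}}-1\Big)\to\frac{f_C(1)}{2\Phi(\sqrt C)-1}\,(e^{-t}-1+t). \tag{6}$$

### 3.2 Technical facts

Let $E_0$ and $E_v$ denote expectation under $P_0=\mathcal N(0,1)$ and $\mathcal N(0,v)$. The Kullback-Leibler divergence of $P_\tau$ from the null is $K(\tau)=-E_0\log M_\tau(S)$. Under (1), $\log M_\tau(S)$ has mean $p\Lambda(\tau)$, where

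$$\Lambda(\tau)=E_v\log M_\tau(S)-e^\ell K(\tau).$$

Call $\tau$ an *$\eta$-maximizer* for $(\ell,v)$ if $\Lambda(\tau)\ge\sup\Lambda-\eta$. Letting $\tau\to0$ in (2) shows that $\sup\Lambda\ge0$. Also $E_v\log M_\tau\le v/2$. Therefore

$$e^\ell K(\tau)\le v/2+\sup\Lambda-\Lambda(\tau). \tag{7}$$

We centre the first term of $\Lambda$ by setting

$$F_{\ell,v}(\tau)=E_v\big[\log M_\tau(S)-(S-s_\ell)_+\big].$$

No constant in the next three lemmas depends on $G$.

**Lemma 3.1.** *The function $K$ is nondecreasing, $E_G\min(V,1)\le c\sqrt{K(\tau)}$, and $P_\tau(A)\le2P_0(A)+2K(\tau)$ for every event $A$. For all $\epsilon,\ell>0$,*

$$E_Ge^{-(1+\epsilon)\kappa\ell}\le c_\epsilon\{e^{-\ell}+K(\tau)\}.$$

*Proof.* For $0<r<1$, the random map $Y\mapsto rY+\sqrt{1-r^2}Z$ preserves $P_0$ and sends $P_\tau$ to $P_{r\tau}$. The data processing inequality gives monotonicity. Next,

$$\int e^{-y^2/2}\,d(P_0-P_\tau)=E_G\big[2^{-1/2}-(2+V)^{-1/2}\big]\ge c\,E_G\min(V,1), \tag{8}$$

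and Pinsker's inequality gives the second claim.

Let $d(y)=\phi(y)\{M_\tau(y^2/2)^{1/2}-1\}^2$. Squared Hellinger distance is at most Kullback-Leibler divergence, so

$$\phi M_\tau\le2\phi+2d,\qquad \textstyle\int d\le K(\tau). \tag{9}$$

This gives the third claim. Apply it to $A=\{S>\ell\}$, and use $c_\epsilon^{-1}e^{-(1+\epsilon)x}\le P(Z^2/2>x)\le e^{-x}$, to obtain the last. □

**Lemma 3.2.** *We have $F_{\ell,v}(\tau)\le\log\{2+2\sqrt{\ell/v}\,e^\ell K(\tau)\}$. Under Assumption 3.1, $e^\ell K(\tau_n)\to0$ implies $F_{\ell,v}(\tau_n)\to-\infty$.*

*Proof.* By (9),

$$X:=M_\tau(S)e^{-(S-s_\ell)_+}\le2e^{-(S-s_\ell)_+}+2\sqrt{2\pi}\,e^{s_\ell}d(Y),$$

and $E_vd(Y)\le K(\tau)/\sqrt{2\pi v}$. Jensen's inequality gives the first claim.

For the second, the event $A=\{S>2\ell\}$ has probability bounded away from zero under $\mathcal N(0,v)$, while $E_v[X;A]\to0$. Thus $E_v[\log X;A]\to-\infty$ by Jensen's inequality, and $E_v[\log X;A^c]\le E_vX=O(1)$. □

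The next lemma is a partial converse. If a scale gives substantial weight near the oracle boundary, and can be enlarged at moderate cost, then it fits the signals well.

**Lemma 3.3.** *Fix $\delta,c_0>0$. Suppose $w_\tau(s_\ell+c_0)\ge1/3$ and $K(e^\delta\tau)\le e^{k-\ell}$, where $1\le k\le\sqrt\ell$. Then, for $\ell$ large,*

$$\log M_\tau(s)-(s-s_\ell)_+\ge-ck(1+s/\ell)\qquad\text{for all }s\ge0.$$

*If $k$ stays bounded as $\ell\to\infty$, then $e^\ell K(\tau)$ stays bounded away from zero.*

*Proof.* Put $s_1=s_\ell+c_0$. By (2) and Lemma 3.1, $M_\tau\ge1/2$. Hence

$$M_\tau'(s_1)=E_G\big[(1-\kappa)\kappa^{1/2}e^{(1-\kappa)s_1}\big]\ge1/6 .$$

The part $V\le1/2$ contributes at most $ce^{(k-\ell)/2+s_1/3}=o(1)$.

On $V>1/2$, the ratio $(1+e^{2\delta}V)/(1+V)$ is at least $(2+e^{2\delta})/3>1$. Lemma 3.1 at the scale $e^\delta\tau$ therefore gives, for some $\epsilon>0$,

$$E_G\big[e^{-(1-\epsilon)\kappa\ell};V>\tfrac12\big]\le ce^{k-\ell}.$$

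Also $\kappa^{1/2}e^{(1-\kappa)s_1}\le e^{c_0+\ell}(\kappa\ell)^{1/2}e^{-\kappa\ell}$. So the part where $V>1/2$ and $\kappa\ell>rk$ contributes at most $ce^k\sup_{x>rk}x^{1/2}e^{-\epsilon x}$. This is below $1/24$ for a large $r$ not depending on $k$. Consequently

$$E_G\big[\kappa^{1/2}e^{(1-\kappa)s_1};\ \kappa\ell\le rk\big]\ge1/12. \tag{10}$$

For $s\ge s_1$ we get $\log M_\tau(s)\ge(s-s_1)(1-rk/\ell)-\log12$. Together with $M_\tau\ge1/2$, this proves the inequality.

Finally, (10) implies $G(\kappa\ell\le rk)\ge e^{-c_0-\ell}/12$. For bounded $k$ this gives $P_\tau(S>\ell)\ge ce^{-\ell}$. Since $P_0(S>\ell)=o(e^{-\ell})$, Lemma 3.1 yields the last claim. □

We now describe the possible limits of a scale family. Let $G_n$ be local priors, let $L=L_n\to\infty$, and let $\rho_n$ be reference scales. In the next lemma $V=\rho_n^2\lambda^2$ and $\xi=L/(1+V)$, with $\lambda\sim G_n$. Assume that

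$$E\min(V,1)=O(e^{-L/2}),\qquad Ee^{-(1+\epsilon)\xi}=O(e^{-L})\quad\text{for every }\epsilon>0. \tag{11}$$

By Lemma 3.1, this holds if $K(\rho_n)=O(e^{-L})$. After passing to a subsequence, $e^LP(\xi\in\cdot)$ converges vaguely on $[0,\infty)$ to a measure $\nu$, and $e^{L/2}E[V;V\in\cdot\,]$ converges weakly on $[0,2]$ to a finite measure $\mu$. For $b>1$ define

$$H(b)=\int(b\xi)^{1/2}e^{-b\xi}\,d\nu,\qquad Q(b)=\frac12\sum_{j\ge1}\binom{2j}{j}\frac{(\int V^{j-1}d\mu)^2}{(4b^2)^{j}},$$

$$J(b)=\int P(Z^2/2>b\xi)\,d\nu+Q(b),\qquad A_C(b)=\int_1^\infty\log\{x^{-1/2}H(bx)\}f_C(x)\,dx .$$

**Lemma 3.4.** *Assume (11), and let $\tau_n=\rho_n/\sqrt{b_n}$ with $b_n\to b\in(1,\infty)$. Along the subsequence:*

*(a) $w_{\tau_n}(s_L+t_n)\to H(b)e^t/\{1+H(b)e^t\}$ whenever $t_n\to t$.*

*(b) $e^LK(\tau_n)\to J(b)$.*

*(c) If $H\not\equiv0$ and $2L/v\to C$, then $F_{L,v}(\tau_n)\to A_C(b)$.*

*The functions $H$ and $J$ are real analytic on $(1,\infty)$, and $-bJ'(b)\ge H(b)/\sqrt\pi$. If $H\not\equiv0$, then $H>0$ and $A_C$ is real analytic.*

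*Proof.* For each $V_0>1$, Markov's inequality and (11) give $P(V>V_0)=O(e^{-\gamma s_L})$ for some $\gamma>1/2$. In particular, $\mu$ lives on $[0,1]$.

Fix $V_0\in(1,\min(b,2))$ and put $\kappa=b_n/(b_n+V)$. Decompose $M=M_{\tau_n}$ as $M=1+U+W-P(V>V_0)$, where

$$U(s)=E[\kappa^{1/2}e^{(1-\kappa)s}-1;V\le V_0],\qquad W(s)=E[\kappa^{1/2}e^{(1-\kappa)s};V>V_0].$$

On $V\le V_0$ we have $1-\kappa\le\min(V,z_0)$ for some $z_0<1/2$. Thus

$$|U(s)|+|U'(s)|\le ce^{-L/2}(1+s)e^{z_0s}. \tag{12}$$

On $V>V_0$ we have $(1+2\epsilon)\xi\le\kappa L\le2b\xi$ for some $\epsilon>0$. Moreover $\kappa L-b\xi\to0$ uniformly for bounded $\xi$. If $s\ge L$ and $s/L\to x$, then (11) supplies uniform integrability, and

$$e^{s_L-s}W(s)=e^LE[(\kappa L)^{1/2}e^{-\kappa s};V>V_0]\to x^{-1/2}H(bx). \tag{13}$$

The same limit holds with $W'$ in place of $W$. With (12), this proves (a).

The function $W$ is log-convex, with $W(0)=O(e^{-\gamma s_L})$ and $W(s_L)=O(1)$. Hence

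$$W(s)\le ce^{\gamma(s-s_L)},\qquad 0\le s\le s_L. \tag{14}$$

Since $0\le w_{\tau_n}\le1$, we also have $1/2\le M(s)\le ce^{(s-s_L)_+}$ for all $s$.

For (c), let $s/L\to x$. By (12)–(14), $\log M(s)-(s-s_L)_+$ tends to $0$ if $x<1$ and to $\log\{x^{-1/2}H(bx)\}$ if $x>1$. If $H\not\equiv0$, then $\nu$ charges an open interval whose closure is a compact subset of $(0,\infty)$. This gives $H>0$ and $e^{s_L-s}W(s)\ge e^{-c(1+s/L)}$. So the integrand of $F_{L,v}$ is at most $c(1+S/L)$ in absolute value. Writing $S/L=vZ^2/(2L)$, dominated convergence proves (c).

For (b), write $K(\tau_n)=E_0(M-1-\log M)$, and recall that $S$ has null density $e^{-s}/\sqrt{\pi s}$. On $\{S>s_L\}$, every term except $W$ contributes $O(e^{-L}/L)$. As in (13),

$$e^LE_0[W;S>s_L]=e^LP(Z^2/2>\kappa s_L,\ V>V_0)\to\int P(Z^2/2>b\xi)\,d\nu .$$

On $\{S\le s_L\}$, the squared $L^2(P_0)$ norm of $e^{L/2}\{W-P(V>V_0)\}$ is $O(1/L)$, by (14). By (12) and dominated convergence, $e^{L/2}U$ converges in $L^2(P_0)$ to $\int u_V\,d\mu$. Here

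$$u_V(s)=V^{-1}\{(1+V/b)^{-1/2}e^{sV/(b+V)}-1\},$$

extended continuously to $V=0$. The ratio $(M-1-\log M)/(M-1)^2$ is bounded and tends pointwise to $1/2$. So this region contributes $\frac12E_0(\int u_Vd\mu)^2$ to the limit. A Gaussian integral gives

$$E_0u_Vu_{V'}=\{(1-VV'/b^2)^{-1/2}-1\}/(VV'),$$

and the binomial series identifies the contribution as $Q(b)$. This proves (b).

Finally, $H(b)/\sqrt b$ is a Laplace transform that converges for $b>1$. The function $Q$ is a power series in $b^{-2}$ with bounded nonnegative coefficients, and $J'=-H/(\sqrt\pi\,b)+Q'$. This proves the claims about $H$ and $J$. Up to an additive constant,

$$A_C(b)=\int_b^\infty\log H(y)\,\Big(\frac{C}{2\pi yb}\Big)^{1/2}e^{-Cy/(2b)}dy,$$

and $|\log H(y)|=O(y)$ at infinity. Near a given $b_0>1$, split the integral at $y=b_0$. The part over $(b_0,\infty)$ is holomorphic where $\operatorname{Re}(1/b)>0$. The part from $b$ to $b_0$ is holomorphic near $b_0$, because $\log H$ is. □

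### 3.3 Posterior of the global parameter

A misspecified posterior concentrates near the maximizers of the expected log-likelihood (Berk, 1966). We need a version in which the true distribution changes with $n$.

**Lemma 3.5.** *Fix $(G,\Pi)$ and a sequence satisfying Assumption 3.1. There are numbers $N_n\ge\ell^5/p$ with the following property. If $m\ge N_n$, then for each fixed $\eta>0$, with probability $1-O(p^2)$ the $\eta$-maximizers have posterior mass at least $1-\eta$. For a standard pair one may take $N_n=\ell^5/p$.*

*Proof.* Constants here may depend on $G$, $\Pi$ and $C$. Let $\mathcal L(\tau)=\sum_i\log M_\tau(S_i)$.

*A partition.* Choose $\tau_0\le1/2$ so that $\zeta=E_G(1-\kappa)$, evaluated at $\tau_0$, is at most $e^{-2\ell^3}$. Divide $(0,1]$ into the cell $(0,\tau_0]$ and cells of logarithmic length between $p^4/2$ and $p^4$. Let $q$ be the number of cells and $\pi_0$ their smallest prior mass. Choose $N_n$ so that $m\ge N_n$ implies

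$$\ell^3(\ell+\log q)+\log(1/\pi_0)=o(mp). \tag{15}$$

For a standard pair we can take $\log(1/\tau_0)=O(\ell^3)$. Then $\log q=O(\ell)$ and $\log(1/\pi_0)=O(\ell^3)$, so $mp\ge\ell^5$ suffices.

Differentiation gives $|\partial\log M_\tau(s)/\partial\log\tau|\le1+s$. On the first cell, $1-\zeta\le M_\tau(s)\le\min(1+\zeta e^s,e^s)$. So on every cell the oscillation of $\log M_\tau(S)$ is at most

$$p^4(1+S)+2\zeta+\min(\zeta e^S,S).$$

Splitting at $S=\ell^3$ shows that this has mean $O(p^4)$. By Markov's inequality, with probability $1-O(p^2)$ the function $\mathcal L$ oscillates by at most $mp^2$ on every cell.

*Scales $\tau\le1$.* Here $g=\log M_\tau(S)$ lies in $[-c,S]$. Hence $E_0[g^2e^{|g|/2}]\le cE_0(e^g-1-g)=cK(\tau)$. With $\gamma=\ell^{-3}$, we also have $E_v[g^2e^{\gamma|g|}]=O(\ell^2)$. Put $\Delta=\sup\Lambda-\Lambda(\tau)$. Taylor's formula and (7) give

$$\log E\exp\{\pm\gamma(\mathcal L(\tau)-mp\Lambda(\tau))\}\le c\,mp\gamma^2(\Delta+\ell^2).$$

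For large $n$, it follows that

$$P\{|\mathcal L(\tau)-mp\Lambda(\tau)|>mp(\Delta+\eta)/8\}\le2e^{-mp\eta/(16\ell^3)}.$$

Apply this at one point with $\Delta>\eta$ in each cell that has such a point. Apply it also at one $(\eta/8)$-maximizer, which lies in $(0,1]$ by (7) and $K(1)>0$. By (15), with probability $1-O(p^2)$ both of the following hold:

- $\mathcal L\le mp(\sup\Lambda-2\eta/3)$ at every $\tau\le1$ with $\Delta>\eta$.
- $\mathcal L\ge mp(\sup\Lambda-\eta/3)$ on one whole cell.

The points $\tau\le1$ with $\Delta>\eta$ then have posterior mass at most $e^{-mp\eta/3}/\pi_0\to0$. Also $\int e^{\mathcal L}d\Pi\ge e^{-o(m)}$.

*Scales $\tau>1$.* Condition on the set $I$ of true nulls, which has at least $m/2$ elements with probability $1-e^{-cm}$. By (8) and Hoeffding's inequality for the average of $e^{-S_i}$ over $I$, there are $c_1>0$ and an event $A$ with two properties. Its true probability is at least $1-e^{-c_1m}$, and its probability under $P_\tau^{\otimes I}$ is at most $e^{-c_1m}$ for every $\tau>1$. Hence

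$$E\Big[1_A\int_1^\infty\prod_{i\in I}M_\tau(S_i)\,d\Pi\Big]\le e^{-c_1m},$$

and the integral is at most $e^{-c_1m/2}$ with probability $1-O(e^{-cm})$.

The remaining observations multiply the likelihood by at most $\exp(\sum_{i\notin I}S_i)$. By Chernoff's bound with parameter $1/(2v)$, this exceeds $e^{c_1m/4}$ with probability at most $\exp\{mp-c_1m/(8v)\}=O(p^2)$. So with probability $1-O(p^2)$, the posterior mass of $(1,\infty)$ is at most $e^{-c_1m/4+o(m)}$. □

### 3.4 A lower bound for every local prior

**Theorem 3.1.** *Let $\mathcal C\subset(0,\infty)$ consist of two distinct points, or of one point $C$ with $\alpha(C)>4$. There is $c=c(\mathcal C)>0$ such that the following holds for every pair $(G,\Pi)$ as in Section 2.*

*There are $C\in\mathcal C$, a sequence $(p_n,\psi_n)$ satisfying Assumption 3.1 with constant $C$, and numbers $N_n$ such that, whenever $m_n\ge N_n$,*

$$\liminf_{n}\ \log(1/p_n)\Big(\frac{R_{FB}}{R_{opt}}-1\Big)\ge c\qquad\text{and}\qquad P\{|\hat w(s^\circ)-\omega(s^\circ)|\ge c\}\to1 .$$

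*For a standard pair one may take $N_n=\ell_n^5/p_n$. In particular, one may then take $p_n\sim m_n^{-\beta}$ for any $\beta\in(0,1)$.*

The main work is a deterministic statement. Call $(\ell,v)$ *admissible* for $C$ if $|\ell-Cv/2|\le\sqrt\ell$. Call it *$\eta$-bad* if either all its $\eta$-maximizers have $w_\tau(s^\circ)<\frac12-\eta$, or all have $w_\tau(s^\circ)>\frac12+\eta$.

**Proposition 3.1.** *For $\mathcal C$ as in Theorem 3.1, there is $\eta\in(0,1/2)$ such that every $G$ has, for some $C\in\mathcal C$, admissible $\eta$-bad pairs with arbitrarily large $\ell$.*

*Proof.* (Proposition 3.1) Suppose not. Then for each $n\ge6$ there are a prior $G_n$ and an integer $\ell_n^0\ge n$ with the following property. Every pair with $\ell\ge\ell_n^0$ that is admissible for some $C\in\mathcal C$ has $(1/n)$-maximizers $\tau^+$ and $\tau^-$ such that

$$w_{\tau^+}(s^\circ)\ge\tfrac12-\tfrac1n,\qquad w_{\tau^-}(s^\circ)\le\tfrac12+\tfrac1n. \tag{16}$$

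Fix $C_1\in\mathcal C$ and $\delta\in(0,1/4)$. In the one-point case, choose $\delta$ so that $\delta\alpha(C_1)>1$. We reach a contradiction in four steps:

1. Find a sparsity level at which Lemma 3.4 applies.
2. Control the maximizers at nearby sparsity levels.
3. Derive a differential equation for the limit.
4. Show that the equation cannot hold for all $C\in\mathcal C$.

**Step 1.** For integers $\ell\ge\ell_n^0$, let $\tau_\ell$ be the point $\tau^+$ for the pair $(\ell,2\ell/C_1)$. Put $B_\ell=e^\ell K(\tau_\ell)$. By (7), $B_\ell\le1+\ell/C_1$.

Lemma 3.1 gives $K(\tau)\ge c(G_n)\min(\tau^4,1)$. Since $\delta<1/4$, we have $e^{\delta\ell}\tau_\ell\to0$ as $\ell\to\infty$ with $n$ fixed. Let $L=L_n\ge\ell_n^0$ maximize $e^{\delta\ell}\tau_\ell$. Then

$$\tau_{L+j}\le e^{-\delta j}\tau_L,\qquad j\ge0. \tag{17}$$

This choice is in the spirit of Pólya peaks (see Bingham, Goldie, and Teugels, 1987). From now on constants do not depend on $n$.

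Let $k_j=1+j+\log^+B_L$ and $j_0=\lceil2\log L\rceil$. For $1\le j\le j_0$ we have $k_j=O(\log L)$ and

$$K(e^\delta\tau_{L+j})\le K(\tau_L)\le e^{k_j-(L+j)}.$$

By (3) and (16), Lemma 3.3 applies to $\tau_{L+j}$. It gives

$$F_{\ell,v}(\tau_{L+j})\ge-ck_j\qquad\text{for }L\le\ell\le L+j,\ \ v\le4L/\min\mathcal C. \tag{18}$$

Now take $\ell=L+j$ with $0\le j<j_0$, and $v=2\ell/C_1$. Comparing $\tau_\ell$ with the competitor $\tau_{\ell+1}$ gives

$$F_{\ell,v}(\tau_\ell)-B_\ell\ge F_{\ell,v}(\tau_{\ell+1})-B_{\ell+1}/e-1 .$$

Since $B_\ell\le e^jB_L$, Lemma 3.2 gives $F_{\ell,v}(\tau_\ell)\le ck_j$. With (18), we obtain

$$B_{L+j}\le B_{L+j+1}/e+ck_j .$$

Iterate up to $j_0$ and use $e^{-j_0}B_{L+j_0}=O(1/L)$. For each fixed $j$ this yields $B_{L+j}\le ck_j+o(1)$. At $j=0$ it reads $B_L\le c(1+\log^+B_L)+o(1)$, so $B_L$ is bounded. Using also the last claim of Lemma 3.3, we conclude that for each $j\ge1$,

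$$B_L\le c,\qquad 0<\liminf_nB_{L+j}\le\limsup_nB_{L+j}\le c(1+j). \tag{19}$$

**Step 2.** Fix $C\in\mathcal C$ and $v=2L/C$. Write $F=F_{L,v}$ and $\bar K=e^LK$. For fixed $t>0$ and large $n$, the pair $(L+t,v)$ is admissible. Let $\tau^\pm(t)$ be its points from (16). Its criterion $\Lambda$ differs from $F-e^t\bar K$ by a constant.

The function $\Psi_n(u)=\sup_\tau\{F(\tau)-u\bar K(\tau)\}$ is convex on $(1,\infty)$. It is bounded above by Lemma 3.2. The competitor $\tau_{L+\lfloor t\rfloor+1}$, with (18) and (19), gives $\liminf_n\Psi_n(e^t)\ge-c(1+t)$. A pointwise bounded sequence of convex functions on an open interval has a pointwise convergent subsequence. So we may assume that $\Psi_n\to\Psi$, a finite convex function.

Let $\mathcal T$ be the set of $t>0$ such that $\Psi$ is differentiable at $e^t$. Its complement is countable, and $K_\infty(t)=-\Psi'(e^t)$ is continuous on $\mathcal T$. For every $u>1$,

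$$\Psi_n(u)\ge\Psi_n(e^t)-1/n-(u-e^t)\bar K(\tau^\pm(t)).$$

Let $n\to\infty$, and then let $u\to e^t$ from each side. We get

$$\bar K(\tau^\pm(t))\to K_\infty(t),\qquad t\in\mathcal T. \tag{20}$$

Lemma 3.2 now gives $e^tK_\infty(t)\le\log\{2+cK_\infty(t)\}+c(1+t)$. Thus $K_\infty(t)\to0$ as $t\to\infty$. By (19) and the monotonicity of $K$, for each $j\ge1$ and each sufficiently large $t\in\mathcal T$,

$$\tau^+(t)<\tau_{L+j}\quad\text{for all large }n. \tag{21}$$

**Step 3.** Fix $t_0\in\mathcal T$. Suppose that, along a subsequence, $\rho_n\le\tau_L$ and $(\rho_n/\tau^+(t_0))^2\to b_0\in(1,\infty)$. By (19), Lemma 3.4 applies to $\rho_n$. We claim that $H>0$ and

$$A_C'(b)=h_C\,\frac{J'(b)}{H(b)}\le-\frac{f_C(1)}b\qquad\text{for all }b>1. \tag{22}$$

By (3), the oracle boundary for $(L+t,v)$ is $s_L+t-\log h_C+o(1)$. Lemma 3.4(a) and (16) show that $H(b_0)>0$. Hence $H>0$, $J$ is strictly decreasing, and $J(b_0)=K_\infty(t_0)$.

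For $t\in\mathcal T$ near $t_0$, define $b(t)$ by $J(b(t))=K_\infty(t)$. Then $b(t)\to b_0$ as $t\to t_0$. By (20), Lemma 3.4(b) and the monotonicity of $K$, both $(\rho_n/\tau^+(t))^2$ and $(\rho_n/\tau^-(t))^2$ tend to $b(t)$. The two inequalities in (16) therefore force

$$H(b(t))=h_Ce^{-t}.$$

Every $\rho_n/\sqrt b$ is a competitor for $\tau^+(t)$. By Lemma 3.4(b,c), $b(t)$ thus maximizes $A_C-e^tJ$ on $(1,\infty)$, and

$$A_C'(b(t))=e^tJ'(b(t)).$$

So the equality in (22) holds at the points $b(t)$. These are distinct, since their $H$ values differ, and they accumulate at $b_0$. Analyticity extends the equality to all $b>1$. The inequality follows from $-bJ'\ge H/\sqrt\pi$.

We next show that

$$\liminf_n\tau^+(t_0)/\tau_L>0\qquad\text{for every }t_0\in\mathcal T. \tag{23}$$

Otherwise, along a subsequence, we may use $\rho_n=\sqrt r\,\tau^+(t_0)$ for any fixed $r>2$. Then (22) gives $A_C(2)\ge A_C(r)+f_C(1)\log(r/2)$. But $A_C(r)=\lim F(\tau^+(t_0))\ge\Psi(e^{t_0})$, and $A_C(2)\le c$ by Lemma 3.2 and (19). Neither bound depends on $r$, so a large $r$ gives a contradiction.

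By (17), (21) and (23), we may take $\rho_n=\tau_L$ when $t_0$ is large. This reference scale does not depend on $C$. Along a common subsequence, (22) therefore holds for every $C\in\mathcal C$ with the same $H$ and $J$.

**Step 4.** Let $X_C$ have the law of $Z^2/C$ given $Z^2>C$. Its density is proportional to $x^{-1/2}e^{-Cx/2}$ on $(1,\infty)$. The function $g_b(x)=\log\{x^{-1/2}H(bx)\}$ is the logarithm of a Laplace transform, so it is decreasing and convex. Put

$$\bar A_C(b)=Eg_b(X_C)=A_C(b)/P(Z^2>C).$$

Then (22) becomes

$$\bar A_C'(b)=\alpha(C)\,\frac{\sqrt\pi\,J'(b)}{2H(b)}\le-\frac{\alpha(C)}{2b}. \tag{24}$$

Suppose first that $\mathcal C=\{C,C'\}$ with $C<C'$. By (24),

$$\bar A_{C'}=\frac{\alpha(C')}{\alpha(C)}\bar A_C+\text{const},\qquad \bar A_C(b)\to-\infty\ \text{ as }b\to\infty.$$

Since $\alpha(C')>\alpha(C)$, we get $\bar A_{C'}(b)<\bar A_C(b)$ for large $b$. However, $X_{C'}$ is stochastically smaller than $X_C$ and $g_b$ is decreasing, so $\bar A_{C'}\ge\bar A_C$. This is a contradiction.

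Suppose next that $\mathcal C=\{C\}$, so that $\delta\alpha(C)>1$. Jensen's inequality gives $g_b(EX_C)\le\bar A_C(b)$. With (24), this shows that $H(b)=O(b^{-\alpha(C)/2})$ as $b\to\infty$.

For each $j\ge1$, (17), (21) and (23) show that $(\tau_L/\tau_{L+j})^2$ has a limit point $b_j\in[e^{2\delta j},\infty)$. By (16) and Lemma 3.4(a), $H(b_j)\ge h_Ce^{-j}$. Hence $e^{-j}=O(e^{-\delta\alpha(C)j})$ as $j\to\infty$, which is again a contradiction. □

*Proof.* (Theorem 3.1) Take $\eta$, $C$ and a sequence of admissible $\eta$-bad pairs with $\ell\to\infty$ from Proposition 3.1. This sequence satisfies Assumption 3.1. We may assume that all its pairs are bad in the same direction.

Apply Lemma 3.5 with $\eta/2$. With probability tending to one, $\hat w(s^\circ)\le\frac12-\frac\eta2$ in the first direction, and $\hat w(s^\circ)\ge\frac12+\frac\eta2$ in the second. Since $\omega(s^\circ)=1/2$, the claim about weights follows.

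Recall that $0\le\hat w'\le1/4$. So the rule disagrees with the oracle throughout $(s^\circ,s^\circ+2\eta)$ in the first case, and throughout $(s^\circ-2\eta,s^\circ)$ in the second. By (4), (5) and the $L^2$ convergence of $\Gamma$,

$$R_{FB}-R_{opt}\ge(1+o(1))\,mp\,f_C(1)\,(e^{-2\eta}-1+2\eta)/\ell .$$

Since $R_{opt}\le mp$ and $\eta$ depends only on $\mathcal C$, the proof is complete. □

### 3.5 Optimality of the lower bound

Write $\bar G(x)=G((x,\infty))$.

**Theorem 3.2.** *Let $(G,\Pi)$ be standard, and let $\bar G$ be regularly varying with index $-a$. Suppose that $0<a<4$, or that $a=4$ and $x^4\bar G(x)/\log^2x\to\infty$. Put $D=a/\alpha(C)$. Under Assumption 3.1 with $mp\ge\ell^5$, we have $\hat w(s^\circ+t)\to De^t/(1+De^t)$ in probability for each $t$, and*

$$\log(1/p)\Big(\frac{R_{FB}}{R_{opt}}-1\Big)\to\frac{\sqrt C\phi(\sqrt C)}{2\Phi(\sqrt C)-1}\,(D-1-\log D). \tag{25}$$

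The horseshoe has $a=1$, so it attains the rate of Theorem 3.1 for every $C$. Call $C$ *exceptional* for $(G,\Pi)$ if $R_{FB}/R_{opt}=1+o(1/\ell)$ along every sequence with constant $C$ and $mp\ge\ell^5$. Theorem 3.1, together with Theorem 3.2 for $a=\alpha(C)$, describes these values completely.

**Corollary 3.1.** *Each pair $(G,\Pi)$ has at most one exceptional value. A value $C$ is exceptional for some pair if and only if $C\le C^*$.*

*Proof.* (Theorem 3.2) Take $L=\ell$. Choose $x_n$ with $e^\ell\bar G(x_n)\to1$, so that $\log x_n\sim\ell/a$, and put $\rho_n=\sqrt\ell/x_n$. We first verify (11).

For $r\le2$ with $r<a$, we have $E\min(V,1)\le\rho_n^rE\lambda^r$. If $a<4$, choosing $r>a/2$ makes this $o(e^{-\ell/2})$. If $a=4$, the choice $r=2$ and the extra hypothesis do the same. Hence $\mu=0$.

On $V\le\epsilon$ we have $(1+\epsilon)\xi\ge\ell$. On $V>\epsilon$ we have $(1+\epsilon)\xi\ge\epsilon\ell/V$. Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $\bar G(x')/\bar G(x)\le2(x/x')^{2a}$ for all sufficiently large $x'\le x$. Hence $P(\ell/V\le y)\le ce^{-\ell}(1+y)^a$ for $y\le\ell/\epsilon$, and (11) follows by integration.

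Regular variation gives $\nu([0,y])=y^{a/2}$. So, for some $h>0$,

$$H(b)=hb^{-a/2},\qquad J(b)=\frac{2H(b)}{a\sqrt\pi},\qquad A_C(b)=\text{const}-\frac a2P(Z^2>C)\log b .$$

The same argument applies to every constant multiple of $\rho_n$. The limits in Lemma 3.4 therefore hold, with these formulas, for all $b>0$.

Let $\tau_n$ be any sequence of $o(1)$-maximizers. Comparison with $\rho_n$ shows that $F_{\ell,v}(\tau_n)-e^\ell K(\tau_n)$ is bounded below. By Lemma 3.2, $e^\ell K(\tau_n)$ stays away from $0$ and $\infty$. Since $K$ is monotone and $J$ has range $(0,\infty)$, so does $(\rho_n/\tau_n)^2$.

Each limit point of $(\rho_n/\tau_n)^2$ maximizes $A_C-J$, and the unique maximizer satisfies $H(b)=Dh_C$. By (3) and Lemma 3.4(a), $w_{\tau_n}(s^\circ+t)\to De^t/(1+De^t)$.

The sequence $\tau_n$ was arbitrary. So for given $t$ and $\epsilon$ there is $\eta>0$ such that, for large $n$, the weights of all $\eta$-maximizers lie within $\epsilon$ of this limit. Lemma 3.5 now gives the claim about $\hat w$. Since $\hat w$ is nondecreasing, it also shows that the rule has offset $-\log D$. Then (6) gives (25). □

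A rule that uses the two-groups structure has no such restriction on $C$.

**Proposition 3.2.** *There is a rule, depending only on the data, with $R/R_{opt}=1+o(1/\ell)$ whenever Assumption 3.1 holds and $p=m^{-\beta+o(1)}$ for some $\beta\in(0,1)$.*

*Proof.* Let $T_j=\#\{i:S_i>j\log m\}$ for $j=1,2$. Then $ET_j=mpP(Z^2>jy)+O(1)$, where $y=2(\log m)/v\to C/\beta$. Since $d\log P(Z^2>y)/d\log y=-\alpha(y)/2$, the ratio $P(Z^2>2y)/P(Z^2>y)$ is continuous and strictly decreasing.

Solve $T_j=m\hat pP(Z^2>j\hat y)$ for $(\hat p,\hat y)$, put $\hat v=2(\log m)/\hat y$, and use the oracle rule for $(\hat p,\hat v)$. Reject nothing if there is no solution with $0<\hat p<1$ and $\hat v>1$.

By Chernoff's bound, $\hat p/p$ and $\hat v/v$ lie within any fixed distance of one with probability $1-O(e^{-cmp})$. The formula for $s^\circ$ shows that the rule has offset $0$, and (6) applies. □

## 4 Numerical Results

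Table 1 evaluates the limits in Theorem 3.2 for the horseshoe ($a=1$) and for half-$t_3$ local scales ($a=3$). The entries come from the formulas, not from simulation. Each prior matches the oracle only where $\alpha(C)=a$, which for the horseshoe is $C\approx0.565$. It rejects too often when signals are stronger than this and too rarely when they are weaker.

| $C$ | $\alpha(C)$ | Weight, $a=1$ | Excess, $a=1$ | Weight, $a=3$ | Excess, $a=3$ |
|---|---|---|---|---|---|
| 0.25 | 0.571 | 0.64 | 0.088 | 0.84 | 1.19 |
| 1 | 1.525 | 0.40 | 0.028 | 0.66 | 0.103 |
| 2.25 | 2.908 | 0.26 | 0.092 | 0.51 | 0.0001 |
| 4 | 4.746 | 0.17 | 0.087 | 0.39 | 0.010 |

Table 1: "Weight" is the limiting shrinkage weight at the point where the inclusion probability equals 1/2. "Excess" is the limit in (25).

The horseshoe's excess risk is small in these cases, but its weights can be far from the inclusion probabilities. A small misclassification risk therefore does not justify reading the weights as probabilities.

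## 5 Discussion

We have shown that $1/\log(1/p)$ is the best rate of relative excess risk that a Full Bayes rule of Section 2 can guarantee at two signal strengths. The horseshoe already has this rate when $mp\ge\ell^5$. A different local prior, however irregular, can change the constant, but it can improve the rate for at most one value of $C$. Together with Proposition 3.2, this gives a precise form to the view of Datta and Ghosh (2013) that the one-group formulation itself has a cost. It does not rank the horseshoe against the Benjamini-Hochberg rule.

The cost comes from learning $\tau$ through the likelihood, and it is shared by Empirical Bayes. The proof of Lemma 3.5 shows that any $\hat\tau$ maximizing the log-likelihood over $(0,1]$, to within a constant, is an $\eta$-maximizer with probability $1-O(p^2)$. Both theorems therefore hold with $w_{\hat\tau}$ in place of $\hat w$.

The constant in Theorem 3.1 comes from a compactness argument and is not explicit. The unfavourable sparsity levels depend on $G$, and we do not claim that every small $p$ is unfavourable. We have not treated unknown noise variance, priors that change with $m$, or priors with a second learned hyperparameter. Finding the best constant over an interval of values of $C$, and a prior that attains it, remains open.
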